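\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*),font=\normalfont}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{algo}[definition]{Algorithm}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}
\title{\bfseries The max line search is a special case of the average line search in nonmonotone proximal gradient methods}
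\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
Nonmonotone proximal gradient (NPG) methods compare a trial point either with the maximum of the last $m+1$ objective values or with a running average of weight $p$. The two rules have separate convergence theories. We show that the second contains the first: if the gradient of the smooth term is locally Lipschitz continuous, every bounded run of the max rule is a run of the average rule, after an arbitrarily small reduction of the decrease parameter. We determine exactly which weights are admissible for a given memory. The largest one is exponentially small in $m$. It improves to order $m^{-2}$ for convex problems and to order $m^{-1}$ under a Polyak--{\L}ojasiewicz inequality, and both exponents are optimal. The proof yields an explicit merit function for the max rule that decreases sufficiently at every iteration. The inclusion is strict, even at the level of limit points. On a semialgebraic problem in the plane, the average rule climbs to a strict local maximizer for open sets of starting points and stepsizes. The max rule can converge to a local maximizer only by hitting it exactly.\par}

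\section{Introduction}

This paper is concerned with composite problems
\begin{equation}\label{Q}\tag{Q}
\min_{x\in\X}\ q(x):=f(x)+g(x)
\end{equation}
on a Euclidean space $\X$, with a continuously differentiable term $f$ and a proper, lower semicontinuous term $g$. A nonmonotone proximal gradient (NPG) method accepts a trial point when its objective value lies far enough below a reference value. Two reference values are in common use:
\[
R_k:=\max_{0\le j\le\min\{m,k\}}q(x^{k-j}),\qquad
\Phi_k:=(1-p)\Phi_{k-1}+p\,q(x^k).
\]
The first defines the \emph{max line search} of Grippo, Lampariello and Lucidi \cite{GLL}, and the second the \emph{average line search} of Zhang and Hager \cite{ZH}.

Jia and Wang \cite{JW24} study the two rules side by side under the Kurdyka--{\L}ojasiewicz (KL) property. They observe that a small $p$ and a large $m$ play the same role, and they reach parallel convergence statements by two different arguments, each with its own partition of the indices. This suggests a question that does not seem to have been asked. \emph{Is one rule a special case of the other, and if so, which weight $p$ corresponds to the memory $m$?} Since a maximum dominates an average, one might expect the max rule to be the more permissive one, with $p$ comparable to $1/m$. We show that the inclusion goes the other way, and that $1/m$ is the right order only under additional assumptions.

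So far the two theories have been developed separately. For the average rule, De Marchi \cite{DM} proved subsequential convergence under local Lipschitz continuity of $\nabla f$. Convergence of the whole sequence under the KL property is due to Qian, Tao, Pan and Qi \cite{QZH} and to Kanzow and Lehmann \cite{KL}. For the max rule, subsequential convergence is treated in \cite{KM}, and the KL theory in \cite{QP,QGLL,LMS,JW27}. The max rule is regarded as the harder one, because $\Phi_k$ decreases sufficiently at every iteration while $R_k$ may stall; see \cite[Section~2]{JW27}. The frameworks of \cite{SS,GS} cover both rules by adding a slack term to the Armijo test. To our knowledge, none of these works derives one rule from the other.

The closest result is the recent estimate \cite[Proposition~5.1]{JW27}, by which $R_k$ decreases sufficiently over every $m+1$ iterations. It rests on the fact that a proximal gradient step raises the objective by at most a multiple of its squared length. This fact is also used in \cite[Lemma~4]{QGLL} and \cite[Lemma~3.9]{LMS}, and it is our starting point too. For direct search with the max rule, Ding, Tran and Vicente \cite{DTV} construct a merit function that decreases at every iteration. Their construction relies on the prescribed expansion and contraction of the step length, which has no counterpart here.

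Our main result is Theorem~\ref{thm:exact}. Let $\delta$ and $\delta'<\delta$ be the decrease parameters of the max rule and the average rule. Let $L$ be the constant in the descent lemma for $f$, and let $1/\gamma_{\min}>1/L$ be the largest stepsize. Then every run of the max rule is a run of the average rule with weight $p$ if and only if
\[
p\sum_{j=1}^m(1-p)^{j-1}\Lambda^j\le1-\frac{\delta'}{\delta},
\qquad\text{where}\quad \Lambda:=1+\frac{L/\gamma_{\min}-1}{\delta}.
\]
For bounded sequences, every theorem on the average rule that allows arbitrary parameters is therefore a theorem on the max rule. The proof replaces the decrease over $m+1$ iterations by the decrease, at each iteration, of a fixed convex combination of maxima over nested windows. The converse inclusion fails, and the two rules differ in what they can converge to: the average rule can approach a strict local maximizer with strictly increasing objective values.

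Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:exact} proves the inclusion with the exact weight. Section~\ref{sec:poly} treats unbounded runs and the classes of problems with polynomial weights. Section~\ref{sec:strict} shows that the inclusion is strict, and Section~\ref{sec:con} closes with open points.

\section{Preliminaries}\label{sec:pre}

We write $\N=\{0,1,\dots\}$, $B_r(x)$ for the closed ball of radius $r$ around $x$, and $\partial$ for the limiting subdifferential. Following the convention of \cite{JW24}, $q$ has the \emph{KL property with exponent} $\theta\in(0,1]$ at $\bar x$ if there is $c>0$ with
\[
\dist(0,\partial q(x))\ge c\,(q(x)-q(\bar x))^{1-\theta}
\]
for all $x$ near $\bar x$ for which $q(x)-q(\bar x)$ is positive and small. The next assumption, taken from \cite{KL,JW24}, is in force throughout.

\begin{assumption}\label{ass}
The objective $q$ has a finite infimum, $g$ has an affine minorant, and $\nabla f$ is locally Lipschitz continuous.
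\end{assumption}

\begin{algo}[NPG method]\label{alg}
Fix $\tau>1$, $0<\gamma_{\min}\le\gamma_{\max}<\infty$, $\delta\in(0,1)$ and $x^0\in\dom q$. At iteration $k$, choose a trial value $\gamma_k^0\in[\gamma_{\min},\gamma_{\max}]$. For $\gamma_k=\gamma_k^0,\tau\gamma_k^0,\tau^2\gamma_k^0,\dots$, compute a minimizer $x^{k+1}$ of
\begin{equation}\label{sub}
P_k(x):=f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+\frac{\gamma_k}2\|x-x^k\|^2+g(x)
\end{equation}
until the test of the chosen line search holds. With
\[
q_k:=q(x^k),\qquad D_k:=\frac{\gamma_k}2\|x^{k+1}-x^k\|^2,
\]
the max line search with memory $m\ge1$ tests
\begin{equation}\label{max}
q_{k+1}\le R_k-\delta D_k,\qquad R_k:=\max\{q_k,\dots,q_{k-m}\},
\end{equation}
where $q_j:=q_0$ for $j<0$. The average line search with weights $p_k\in(0,1]$ tests
\begin{equation}\label{avg}
q_{k+1}\le\Phi_k-\delta D_k,\qquad \Phi_0:=q_0,\quad\Phi_{k+1}:=(1-p_k)\Phi_k+p_kq_{k+1}.
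\end{equation}
\end{algo}

We impose no stopping rule, so all sequences are infinite.

\begin{definition}
Let $x^0\in\dom q$, let $\gamma_k\ge\gamma_{\min}$, and let $x^{k+1}$ minimize \eqref{sub} for every $k$. The sequence $\{(x^k,\gamma_k)\}_{k\in\N}$ is an \emph{$(m,\delta)$-max run} if \eqref{max} holds for all $k$. It is a \emph{$(p,\delta)$-average run} if \eqref{avg} holds for all $k$ with some weights $p_k\in[p,1]$.
\end{definition}

A run with bounded $\{\gamma_k\}$ is generated by Algorithm~\ref{alg}, without backtracking, if we take $\gamma_k^0:=\gamma_k$ and $\gamma_{\max}:=\sup_k\gamma_k$. Moreover, if Algorithm~\ref{alg} generates bounded iterates, then $\{\gamma_k\}$ is bounded; see \cite[Lemma~4.1]{KL} and \cite[Lemma~4.2]{JW27}. Comparing runs thus amounts to comparing the sets of sequences that the two methods can generate, and these sets are what convergence theorems describe. We do not claim that equal trial values produce equal iterates, since one rule may accept a trial point that the other rejects.

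We shall use the descent inequality
\begin{equation}\label{desc}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2,
\end{equation}
which holds on every convex set where $\nabla f$ is $L$-Lipschitz, and the optimality condition of \eqref{sub},
\begin{equation}\label{xi}
\xi^{k+1}:=\nabla f(x^{k+1})-\nabla f(x^k)-\gamma_k(x^{k+1}-x^k)\in\partial q(x^{k+1}).
\end{equation}
The following facts are elementary, and (a) and (c) are well known.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item Along an $(m,\delta)$-max run, $\{R_k\}$ is nonincreasing. Hence $\delta D_i\le R_j-q_{i+1}$ whenever $j\le i$.
\item A $(p,\delta)$-average run satisfies \eqref{avg} with the constant weights $p_k\equiv p'$, for every $p'\in(0,p]$.
\item Let $x^{k+1}$ minimize \eqref{sub}, and let \eqref{desc} hold for $x=x^k$, $y=x^{k+1}$. Then $q_{k+1}\le q_k+(L/\gamma_k-1)D_k$. If $g$ is convex, then $q_{k+1}\le q_k+(L/\gamma_k-2)D_k$. If $f$ and $g$ are convex, then for all $z\in\dom q$,
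\begin{equation}\label{three}
q_{k+1}-q(z)\le\frac{\gamma_k}2\big(\|x^k-z\|^2-\|x^{k+1}-z\|^2\big)+\Big(\frac L{\gamma_k}-1\Big)D_k.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $R_{k+1}\le\max\{R_k,q_{k+1}\}=R_k$.

(b) Let $\Phi_k'$ be the reference values for the weight $p'$. If $\Phi_k'\ge\Phi_k$, then $\Phi_k\ge q_{k+1}$ gives
\[
\Phi'_{k+1}-q_{k+1}=(1-p')(\Phi_k'-q_{k+1})\ge(1-p_k)(\Phi_k-q_{k+1})=\Phi_{k+1}-q_{k+1}.
\]
Thus $\Phi_k'\ge\Phi_k$ for all $k$.

(c) By \eqref{desc}, $q_{k+1}\le P_k(x^{k+1})+(L/\gamma_k-1)D_k$, and $P_k(x^{k+1})\le P_k(x^k)=q_k$. For convex $g$, strong convexity gives the better bound $P_k(x^{k+1})\le P_k(z)-\frac{\gamma_k}2\|x^{k+1}-z\|^2$. Taking $z=x^k$ proves the second claim. If $f$ is convex too, then $P_k(z)\le q(z)+\frac{\gamma_k}2\|x^k-z\|^2$, which proves \eqref{three}.
\end{proof}

From now on, $0<\delta'<\delta<1$ and $\sigma:=\delta'/\delta$.

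\section{The Max Line Search as an Average Line Search and the Exact Weight}\label{sec:exact}

For $\Lambda\ge1$ and $p\in(0,1]$, define
\[
\psi_\Lambda(p):=p\sum_{j=1}^m(1-p)^{j-1}\Lambda^j,\qquad
\beta_a:=p\sum_{j=0}^{a-1}(1-p)^j\Lambda^j\quad(a\in\N).
\]
Then $0=\beta_0\le\beta_1\le\cdots$, and
\begin{equation}\label{beta}
\Lambda\beta_m=\psi_\Lambda(p),\qquad 1-\beta_{a+1}=(1-p)(1-\Lambda\beta_a).
\end{equation}
With the window maxima $R_{k,a}:=\max\{q_k,\dots,q_{k-a}\}$, our merit function is
\begin{equation}\label{V}
V_k:=\sum_{a=0}^{m-1}(\beta_{a+1}-\beta_a)R_{k,a}+(1-\beta_m)R_{k,m}.
\end{equation}
It depends only on the $m+1$ values that the max rule stores anyway. The next proposition is the core of the paper. It concerns real sequences only, so it applies to any method that satisfies its two hypotheses.

\begin{proposition}\label{prop:V}
Let $\kappa\ge0$, and let real numbers $q_k$ and $D_k\ge0$ satisfy
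\begin{equation}\label{two}
q_{k+1}\le R_k-\delta D_k\quad\text{and}\quad q_{k+1}\le q_k+\kappa D_k\qquad\forall k\in\N.
\end{equation}
Put $\Lambda:=1+\kappa/\delta$, and suppose that $\psi_\Lambda(p)\le1-\sigma$. Then $q_k\le V_k\le R_k$ and
\begin{equation}\label{Vineq}
q_{k+1}\le V_k-\delta'D_k,\qquad V_{k+1}\le(1-p)V_k+p\,q_{k+1}\qquad\forall k\in\N.
\end{equation}
In particular, $V_{k+1}\le V_k-p\delta'D_k$, and \eqref{avg} holds with $p_k\equiv p$ and with $\delta'$ in place of $\delta$.
\end{proposition}

\begin{proof}
Since $\beta_m<1$, \eqref{V} is a convex combination. Hence $q_k\le V_k\le R_k$, and $V_0=q_0$.

For a level $c\le R_k$, let
\[
a_k(c):=\min\{a\in\N\mid q_{k-a}\ge c\}\in\{0,\dots,m\}
\]
be the number of iterations since this level was last reached, and put $b_k(c):=\beta_{a_k(c)}$. The function $b_k$ is nonnegative and nondecreasing. For $a\ge1$, we have $a_k(c)=a$ exactly when $R_{k,a-1}<c\le R_{k,a}$. Summation by parts in \eqref{V} therefore gives
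\begin{equation}\label{layer}
V_k=R_k-\sum_{a=1}^m\beta_a(R_{k,a}-R_{k,a-1})=R_k-\int_{q_k}^{R_k}b_k(c)\,dc.
\end{equation}
By \eqref{two},
\begin{equation}\label{gap}
R_k-q_k\le R_k-q_{k+1}+\kappa D_k\le\Lambda(R_k-q_{k+1}).
\end{equation}
We claim that
\begin{equation}\label{mean}
\int_{q_k}^{R_k}b_k(c)\,dc\le\Lambda\int_{q_{k+1}}^{R_k}b_k(c)\,dc.
\end{equation}
If $q_{k+1}\le q_k$, this follows from $b_k\ge0$ and $\Lambda\ge1$. If $q_k<q_{k+1}\le R_k$, both intervals have positive length, and the ratio of their lengths is at most $\Lambda$, by \eqref{gap}. As $b_k$ is nondecreasing, its mean over $[q_k,R_k]$ is at most its mean over $[q_{k+1},R_k]$. This proves \eqref{mean}.

Combining \eqref{layer} and \eqref{mean}, we obtain
\begin{equation}\label{key}
V_k-q_{k+1}\ge\int_{q_{k+1}}^{R_k}\big(1-\Lambda b_k(c)\big)\,dc.
\end{equation}
The integrand is at least $1-\Lambda\beta_m\ge\sigma$. Thus $V_k-q_{k+1}\ge\sigma(R_k-q_{k+1})\ge\delta'D_k$, which is the first inequality in \eqref{Vineq}.

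For $q_{k+1}<c\le R_{k+1}$, we have $c\le R_k$ and $a_{k+1}(c)=a_k(c)+1$. Hence \eqref{layer} and \eqref{beta} yield
\[
V_{k+1}-q_{k+1}=\int_{q_{k+1}}^{R_{k+1}}\big(1-b_{k+1}(c)\big)\,dc
=(1-p)\int_{q_{k+1}}^{R_{k+1}}\big(1-\Lambda b_k(c)\big)\,dc.
\]
The integrand is positive and $R_{k+1}\le R_k$, so by \eqref{key} the right-hand side is at most $(1-p)(V_k-q_{k+1})$. This is the second inequality in \eqref{Vineq}. By induction it gives $V_k\le\Phi_k$ for the constant weight $p$, and the remaining assertions follow.
\end{proof}

To show that the condition on $p$ is necessary, we need an interpolation lemma on the line.

\begin{lemma}\label{lem:int}
Let $L>0$, let $x^0<\dots<x^N$, and let $f_j,s_j\in\R$. Suppose that
\[
\Gamma_{ij}:=f_i-f_j-s_j(x^i-x^j)<\frac L2(x^i-x^j)^2\qquad\text{whenever }|i-j|=1.
\]
Then there is a coercive, continuously differentiable, piecewise quadratic function $f\colon\R\to\R$ that satisfies \eqref{desc} for all $x,y$ and has $f(x^j)=f_j$ and $f'(x^j)=s_j$ for all $j$.
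\end{lemma}

\begin{proof}
Put $h_j:=\frac L2(x^j)^2-f_j$, $t_j:=Lx^j-s_j$ and $\mu_j:=(h_{j+1}-h_j)/(x^{j+1}-x^j)$. The hypothesis says that $t_j<\mu_j<t_{j+1}$. Divide $[x^j,x^{j+1}]$ in the ratio $(t_{j+1}-\mu_j):(\mu_j-t_j)$. Let $h'$ increase linearly from $t_j$ to $\mu_j$ on the first part and from $\mu_j$ to $t_{j+1}$ on the second. Its mean over the interval is then $\mu_j$. Extend $h'$ by constants outside $[x^0,x^N]$. Its primitive $h$ with $h(x^0)=h_0$ is convex and has $h(x^j)=h_j$. Take $f(x):=\frac L2x^2-h(x)$.
\end{proof}

Let $\mathcal P_1(L)$ be the class of problems \eqref{Q} that satisfy Assumption~\ref{ass} and \eqref{desc} for all $x,y$. Let $\mathcal P_2(L)$ be its subclass with convex $g$.

\begin{theorem}\label{thm:exact}
Let $\iota\in\{1,2\}$, suppose that $\kappa:=L/\gamma_{\min}-\iota>0$, and put $\Lambda:=1+\kappa/\delta$. For $m\ge1$ and $p\in(0,1]$, the following are equivalent.
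\begin{enumerate}
\item For every problem in $\mathcal P_\iota(L)$, every $(m,\delta)$-max run is a $(p,\delta')$-average run.
\item $\displaystyle p\sum_{j=1}^m(1-p)^{j-1}\Lambda^j\le1-\frac{\delta'}\delta$.
\end{enumerate}
These weights form an interval $(0,p_m^*]$. We have
\begin{equation}\label{pstar}
p_m^*\ge\frac{1-\delta'/\delta}{\Lambda+\Lambda^2+\dots+\Lambda^m},
\end{equation}
and the quotient of the two sides tends to $1$ as $m\to\infty$.
\end{theorem}

The restriction $\kappa>0$ only excludes stepsizes so short that no step can increase $q$.

\begin{proof}
By Lemma~\ref{lem:basic}(c), every max run satisfies \eqref{two}. So (b) implies (a) by Proposition~\ref{prop:V}.

Now suppose that (b) fails. Choose $0<\kappa_1<\kappa_2<\kappa$ such that $\Lambda_1:=1+\kappa_1/\delta$ still has $\psi_{\Lambda_1}(p)>1-\sigma$. We build a run on $\X=\R$ that drops once and then climbs back almost as fast as \eqref{gap} permits. Let $\gamma_k:=\gamma:=\gamma_{\min}$ for all $k$, and prescribe $x^0:=0$, $q_0:=0$ and
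\[
q_{j+1}:=-\Lambda_1^{m-j},\qquad d_j:=\sqrt{\frac{-2q_{j+1}}{\delta\gamma}},\qquad x^{j+1}:=x^j+d_j\qquad(0\le j\le m).
\]
For $k>m$, let $x^k:=x^{m+1}$ and $d_k:=0$. For $j\le m$ we have $R_j=0$ and $\delta D_j=-q_{j+1}$, so \eqref{max} holds at every iteration. Moreover,
\begin{equation}\label{incr}
q_1-q_0=-\delta D_0,\qquad q_{j+1}-q_j=\kappa_1D_j\quad(1\le j\le m).
\end{equation}
With the constant weight $p$,
\[
\Phi_m=p\sum_{j=1}^m(1-p)^{m-j}q_j=-\psi_{\Lambda_1}(p)<-1+\sigma=q_{m+1}+\delta'D_m.
\]
By Lemma~\ref{lem:basic}(b), this is not a $(p,\delta')$-average run. It remains to realize the sequence on a problem in $\mathcal P_\iota(L)$. Note that $\frac L2d_j^2=(\kappa+\iota)D_j$.

\textbf{Case 1: $\iota=1$.} For a parameter $T>0$, put
\[
s_j:=-Tj\quad(0\le j\le m+1),\qquad f_0:=0,\qquad f_{j+1}:=f_j+s_jd_j+(1+\kappa_2)D_j.
\]
Then $\Gamma_{j+1,j}=(1+\kappa_2)D_j<\frac L2d_j^2$. Each $\Gamma_{ij}$ is affine in $T$. Its slope is $-\sum_{r=j}^{i-1}(r-j)d_r$ if $i>j$, and $-\sum_{r=i}^{j-1}(j-r)d_r$ if $i<j$. Hence $\Gamma_{ij}\to-\infty$ as $T\to\infty$ whenever $i\notin\{j,j+1\}$. For large $T$, Lemma~\ref{lem:int} provides $f$. Set $g(x^j):=q_j-f_j$ for $0\le j\le m+1$, and $g:=\infty$ elsewhere. Then
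\[
P_j(x^i)=q_i-\Gamma_{ij}+\frac\gamma2(x^i-x^j)^2.
\]
This equals $q_j$ for $i=j$. For $i=j+1\le m+1$ it equals $q_{j+1}-\kappa_2D_j$, which is less than $q_j$ by \eqref{incr}. For all other $i\le m+1$ it tends to $\infty$ with $T$. For large $T$, the unique minimizer of $P_j$ is therefore $x^{j+1}$ if $j\le m$, and $x^{m+1}$ if $j=m+1$.

\textbf{Case 2: $\iota=2$.} Take $g:=0$, $f_j:=q_j$ and $s_j:=-\gamma d_j$ for $0\le j\le m+1$. By \eqref{incr}, for $j\le m$,
\[
\Gamma_{j+1,j}=q_{j+1}-q_j+2D_j<(\kappa+2)D_j,\qquad
\Gamma_{j,j+1}=q_j-q_{j+1}-\gamma d_jd_{j+1}\le\delta D_j.
\]
So Lemma~\ref{lem:int} provides $f$, and $x^{k+1}=x^k-f'(x^k)/\gamma$ for all $k$. This completes the proof of the equivalence.

Property (a) is preserved when $p$ decreases, and (b) is a closed condition that holds for small $p$. Hence the admissible weights form an interval $(0,p_m^*]$. With $S_m:=\Lambda+\dots+\Lambda^m$, we have
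\[
(1-p)^mpS_m\le\psi_\Lambda(p)\le pS_m.
\]
The upper bound gives \eqref{pstar}. For fixed $\varepsilon>0$, the weight $p=(1+\varepsilon)(1-\sigma)/S_m$ satisfies $mp\to0$. By the lower bound it violates (b) for large $m$, and so it exceeds $p_m^*$.
\end{proof}

For example, $p_1^*=(\delta-\delta')/(\delta+\kappa)$. Since $p_m^*\to0$ as $\delta'\uparrow\delta$, the reduction of the decrease parameter cannot be avoided.

The exponential decay does not come from the one-sided nature of \eqref{desc}. In Lemma~\ref{lem:int}, the values of $f''$ on $[x^j,x^{j+1}]$ depend only on $L$, $\Gamma_{j+1,j}/d_j^2$ and $\Gamma_{j,j+1}/d_j^2$. In Case~2 with $\kappa_1$ fixed, these quotients range over a finite set that does not depend on $m$. Thus $f'$ has a Lipschitz constant independent of $m$, while the run requires $p=O(\Lambda_1^{-m})$.

We now return to local Lipschitz continuity.

\begin{corollary}\label{cor}
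Let $\{x^k\}$ be a bounded sequence generated by Algorithm~\ref{alg} with max line search, and let $\delta'\in(0,\delta)$. Then, for suitable $\Lambda\ge1$ and $p\in(0,1)$, the following hold.
\begin{enumerate}
\item The same sequence is generated by Algorithm~\ref{alg} with average line search, constant weight $p$, decrease parameter $\delta'$ and trial values $\gamma_k^0=\gamma_k$.
\item If $x^k\to\bar x$ and $q$ has the KL property with exponent $\theta\ge1/2$ at $\bar x$, then $V_k\to q(\bar x)$ Q-linearly.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing the iterates. Apply Proposition~\ref{prop:V} with $\kappa=L/\gamma_{\min}$, and recall that $\{\gamma_k\}$ is bounded.

(b) Lower semicontinuity and $P_k(x^{k+1})\le P_k(\bar x)$ give $q_k\to q(\bar x)$. Hence $V_k\downarrow q(\bar x)$. There is $C>0$ with $q_{k+1}-q(\bar x)\le C\delta'D_k$ for large $k$. Indeed, this is trivial when the left-hand side is not positive, and otherwise it follows from the KL inequality and \eqref{xi}. Now \eqref{Vineq} gives
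\[
V_k-q(\bar x)\le(1+C)(V_k-q_{k+1})\le\frac{1+C}p(V_k-V_{k+1}).\qedhere
\]
\end{proof}

By \cite[Theorem~4.5]{KL}, a sequence generated with the average line search and weights bounded away from zero converges if it has an accumulation point with the KL property. Part (a) transfers this theorem to bounded sequences of the max line search, with no further partition of the indices and no continuity of $g$. That conclusion is known from direct arguments \cite{QGLL,JW27}; the reduction is the new part.

In part (b), $V_k$ cannot be replaced by $R_k$, although Q-linear convergence of $R_k$ is asserted in \cite[Theorem~4.9(ii)]{JW24}. The reason is that $q_{k+1}\ge q_k$ implies $R_{k+m+1}=R_{k+m}$. This happens at every second iteration of the max run with $f(x)=x^2/2$, $g=0$, $x^0\ne0$ and $\gamma_k=2,\frac12,2,\frac12,\dots$

\section{Unbounded Runs and Polynomial Weights}\label{sec:poly}

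The weight in Theorem~\ref{thm:exact} is small because a run can recover nearly all of a deep drop within one window. The next lemma turns any bound on such recoveries into admissible weights.

\begin{lemma}\label{lem:transfer}
Consider an $(m,\delta)$-max run and numbers $A_j\ge1$ such that
\begin{equation}\label{A}
R_j-q_{j+1}\le A_j(R_j-q_{i+1})\qquad\text{whenever }j\le i\le j+m.
\end{equation}
Then \eqref{avg} holds with $\delta'$ in place of $\delta$ for the weights $p_k:=\dfrac{1-\sigma}{(m+1)A_k}$.
\end{lemma}

\begin{proof}
Put $E_j:=R_j-q_{j+1}\ge0$ and $\Delta_j:=R_j-R_{j+1}\ge0$. Then
\[
\Phi_{j+1}-R_{j+1}=(1-p_j)(\Phi_j-R_j)+\Delta_j-p_jE_j.
\]
Fix $k$. Since $\Phi_0=R_0$, it follows that
\[
\Phi_k-R_k=\sum_{j<k}w_j(\Delta_j-p_jE_j),\qquad w_j:=\prod_{r=j+1}^{k-1}(1-p_r),
\]
and $0<w_0\le\dots\le w_{k-1}=1$. If $j+m<k$, use \eqref{A} with an index $i$ such that $q_{i+1}=R_{j+m+1}$. If $j<k\le j+m$, use it with $i=k$. This gives, respectively,
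\begin{equation}\label{block}
E_j\le A_j\sum_{r=j}^{j+m}\Delta_r,\qquad E_j\le A_j\Big(E_k+\sum_{r=j}^{k-1}\Delta_r\Big).
\end{equation}
Each $\Delta_r$ occurs for at most $m+1$ indices $j$, all of which satisfy $w_j\le w_r$. The term $E_k$ occurs for at most $m$ indices. Therefore
\[
\sum_{j<k}w_jp_jE_j\le(1-\sigma)\Big(E_k+\sum_{r<k}w_r\Delta_r\Big).
\]
Hence $\Phi_k-R_k\ge-(1-\sigma)E_k$, that is, $\Phi_k-q_{k+1}\ge\sigma E_k\ge\delta'D_k$.
\end{proof}

\begin{theorem}\label{thm:poly}
Consider an $(m,\delta)$-max run, bounded or not.
\begin{enumerate}
\item It satisfies \eqref{avg}, with $\delta'$ in place of $\delta$, for weights such that $\inf\{p_k\mid x^k\in C\}>0$ for every bounded set $C$.
\end{enumerate}
Suppose further that $\nabla f$ is $L$-Lipschitz on a convex set containing the iterates, and put $\ell:=L/\gamma_{\min}$.
\begin{enumerate}[resume]
\item If $\dist(0,\partial q(x))^2\ge2\mu(q(x)-\inf q)$ on $\dom q$ for some $\mu>0$, the run is a $(p,\delta')$-average run with
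\[
p=\frac{1-\sigma}{(m+1)\big(1+4L\ell/(\mu\delta)\big)}.
\]
\item If $f$ and $g$ are convex, the run is a $(p,\delta')$-average run with
\[
p=\frac{1-\sigma}{(m+1)\big(2+16\ell^3m/\delta^2\big)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we verify \eqref{A}.

(a) We use the estimate behind \cite[Proposition~5.1]{JW27}. Since $\delta D_k\le q_0-\inf q$, all steps have length at most some $d>0$. Let $L_j$ be the least Lipschitz constant of $\nabla f$ on $B_{(m+1)d}(x^j)$. For $j<i\le j+m$, Lemma~\ref{lem:basic} gives
\[
R_j-q_i\le R_j-q_{i+1}+\frac{L_j}{\gamma_{\min}}D_i\le\Big(1+\frac{L_j}{\delta\gamma_{\min}}\Big)(R_j-q_{i+1}).
\]
So \eqref{A} holds with $A_j=(1+L_j/(\delta\gamma_{\min}))^m$. These numbers are bounded over all $j$ with $x^j\in C$.

For (b) and (c), fix $j\le i\le j+m$. Let $s$ minimize $q_s$ over $\{j+1,\dots,i+1\}$, and let $t$ be the smallest index maximizing $q_t$ over $\{s,\dots,i+1\}$. Put
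\[
e:=R_j-q_s\ge R_j-q_{j+1},\qquad e':=R_j-q_t\le R_j-q_{i+1}.
\]
It suffices to show $e\le Ae'$ for the appropriate $A\ge1$. This is clear if $t=s$. Otherwise $q_t>q_{t-1}$, so $\gamma_{t-1}<L$ by Lemma~\ref{lem:basic}(c). As $\delta D_{t-1}\le e'$, the subgradient in \eqref{xi} satisfies
\[
\|\xi^t\|^2\le4L^2\|x^t-x^{t-1}\|^2\le\frac{8L\ell}\delta\,e'.
\]

(b) We have $e-e'=q_t-q_s\le q_t-\inf q\le\|\xi^t\|^2/(2\mu)$. So $A=1+4L\ell/(\mu\delta)$ works.

(c) As in last-iterate analyses of the subgradient method \cite{SZ}, we take an earlier iterate as the comparison point. For $s\le r<t$ we have $q_{r+1}\ge q_s$, and hence $\delta D_r\le e$. Inequality \eqref{three} with $z=x^s$ gives
\[
\|x^{r+1}-x^s\|^2-\|x^r-x^s\|^2\le\ell\|x^{r+1}-x^r\|^2\le\frac{2\ell e}{\delta\gamma_{\min}}.
\]
Since $t-s\le m$, we get $\|x^t-x^s\|^2\le2m\ell e/(\delta\gamma_{\min})$. By convexity of $q$,
\[
e-e'\le\|\xi^t\|\,\|x^t-x^s\|\le\frac4\delta\sqrt{\ell^3m\,e\,e'}\le\frac e2+\frac{8\ell^3m}{\delta^2}e'.
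\]
So $A=2+16\ell^3m/\delta^2$ works.
\end{proof}

The powers of $m$ in (b) and (c) cannot be lowered. For (c), we use the interpolation theorem of Taylor, Hendrickx and Glineur \cite{THG}. It states that finitely many triples $(x^j,s^j,f_j)$ are the points, gradients and values of a convex function with $L$-Lipschitz gradient if and only if
\begin{equation}\label{thg}
\Gamma_{jk}:=f_j-f_k-\langle s^k,x^j-x^k\rangle\ge\frac1{2L}\|s^j-s^k\|^2\qquad\text{for all }j,k.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $g=0$.
\begin{enumerate}
\item Let $f(x)=x^2/2$ and $\gamma_{\min}=1/2$. For every $m$, there is an $(m,\delta)$-max run that is a $(p,\delta')$-average run only if $p\le m^{-1}\ln\frac3{2\delta'}$.
\item Let $\alpha\in(0,1)$, $K:=4+8/(1-\alpha)$, $\delta\le1/K$ and $\gamma_{\min}=1$. For every $m>6^{1/\alpha}$, there are a convex function $f$ with $2K$-Lipschitz gradient and a minimizer, and an $(m,\delta)$-max run for it, that is a $(p,\delta')$-average run only if $p\le6m^{-1-\alpha}$.
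\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $x^0=2$, $\gamma_0=2$, $\gamma_1=\dots=\gamma_m=1/2$, and $\gamma_k=1$ afterwards. Then $q_0=2$, $q_1=\dots=q_{m+1}=1/2$, $D_0=\dots=D_m=1$, $D_{m+1}=1/2$ and $x^{m+2}=0$. This is a max run. By Lemma~\ref{lem:basic}(b), the average test at $k=m$ requires $\frac32(1-p)^m\ge\delta'$.

(b) Put $n_j:=m+2-j$ and $e_j:=n_j^\alpha$ for $1\le j\le m+1$, and $e_0:=e_1$. For $1\le j\le m$ we have $0<e_j-e_{j+1}\le e_j/n_j$. Define a symmetric matrix $G$ of order $m+1$ by
\[
G_{jj}:=Ke_j,\qquad G_{ij}:=-2(e_i-e_{i+1})-\mathbf 1_{\{j=i+1\}}e_j\quad(i<j).
\]
With $w_j:=n_j^{-(1+\alpha)/2}$, comparison with integrals gives
\[
\sum_{i\ne j}|G_{ij}|w_i
\le2n_j^{\alpha-1}\sum_{1\le n<n_j}n^{-\frac{1+\alpha}2}+2\sum_{n>n_j}n^{\frac{\alpha-3}2}+3e_jw_j
\le\Big(\frac8{1-\alpha}+3\Big)e_jw_j.
\]
This is less than $G_{jj}w_j$. By Gershgorin's theorem, applied to $\diag(w)^{-1}G\diag(w)$, the matrix $G$ is positive definite. Choose $s^1,\dots,s^{m+1}\in\R^{m+2}$ with Gram matrix $G$, and $s^0$ orthogonal to them with $\|s^0\|^2=Ke_0$. Put
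\[
x^0:=0,\quad f_0:=0,\qquad x^{j+1}:=x^j-s^j,\quad f_{j+1}:=-e_{j+1}\qquad(0\le j\le m).
\]
For $L=2K$, the right-hand side of \eqref{thg} is at most $e_{\min\{j,k\}}$. For the left-hand side, we compute
\begin{align*}
\Gamma_{jk}&=e_k-e_j-\textstyle\sum_{i=j}^{k-1}G_{ik}=e_j&&(1\le j<k),\\
\Gamma_{jk}&\ge Ke_k-2n_k(e_k-e_{k+1})-e_{k+1}\ge(K-3)e_k&&(1\le k<j),\\
\Gamma_{0k}&=\Gamma_{1k}+e_1\ge e_0,\qquad\Gamma_{k0}=Ke_0-e_k\ge e_0&&(k\ge1).
\end{align*}
Thus \eqref{thg} holds. The vectors $s^j$ are linearly independent, so there is $v$ with $\langle s^j,v\rangle=-1$ for all $j$. For large $T$, adding the triple $(Tv,0,-2e_1)$ preserves \eqref{thg}. Hence some convex $f$ with $2K$-Lipschitz gradient interpolates the data and has the minimizer $Tv$.

Take $\gamma_k=1$ for $k\le m$. For these $k$, we have $R_k=0$ and $\delta D_k\le e_k/2\le e_{k+1}$, so \eqref{max} holds. For $k>m$, continue with $\gamma_k=2K$; then \eqref{max} holds by Lemma~\ref{lem:basic}(c).

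Suppose that this is a $(p,\delta')$-average run. By Lemma~\ref{lem:basic}(b), the test at $k=m$ holds with the constant weight $p':=\min\{p,1/m\}$. Hence
\[
1=-q_{m+1}\ge-\Phi_m=p'\sum_{j=1}^m(1-p')^{m-j}e_j\ge p'\cdot\frac13\cdot\frac{m^{1+\alpha}}2.
\]
So $p'\le6m^{-1-\alpha}<1/m$, and therefore $p=p'$.
\end{proof}

\section{The Average Line Search and Convergence to a Local Maximizer}\label{sec:strict}

We finally show that the average rule permits behaviour that no choice of $m$ and $\delta$ can reproduce. The restriction on the max rule follows from the known fact that a max run becomes constant once $R_k$ does; compare \cite[Lemma~2]{QGLL}.

\begin{proposition}\label{prop:nomax}
If the iterates of a max run converge to a local maximizer $\bar x$ of $q$ on $\dom q$, then $x^k=\bar x$ for all large $k$.
\end{proposition}

\begin{proof}
For large $k$, we have $R_k\le q(\bar x)$. Monotonicity of $\{R_k\}$ and lower semicontinuity give $R_k\ge\liminf_jq_j\ge q(\bar x)$. So $R_k$ is eventually constant. By the proof of Theorem~\ref{thm:poly}(a), the first inequality in \eqref{block} holds with finite $A_j$. It gives $\delta D_j\le E_j=0$ for large $j$.
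\end{proof}

The average rule, in contrast, never entirely forgets $q_0$. A sequence that climbs to its limit fast enough can pass every test on the strength of its first decrease. We now construct a semialgebraic problem whose proximal gradient steps behave in this way.

\begin{theorem}\label{thm:climb}
Let $\bar p\in(0,1)$. There are a problem \eqref{Q} on $\R^2$ and nonempty bounded open intervals $I_0,I_1\subset(1/2,\infty)$ with the following properties.
\begin{enumerate}
\item The function $f$ is semialgebraic with globally Lipschitz gradient, $g$ is a convex quadratic, and $q$ is coercive. For some $c>0$, we have $q(x)\le q(0)-c\|x\|^2$ on $B_1(0)$.
\item Let $\delta\in(0,1)$, $3\le\|x^0\|\le4$, $p_k\in(0,\bar p]$ and $\gamma_k^0\in I_{k\bmod2}$ be arbitrary. Then Algorithm~\ref{alg} with average line search never backtracks, $q_1<q_2<q_3<\cdots$, and $\{x^k\}$ converges R-linearly to the strict local maximizer $0$.
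\end{enumerate}
\end{theorem}

\begin{proof}
Put $\nu:=(1-\bar p)/2$. Choose $n\ge2$ so large that $\rho:=20/(n+6)$ satisfies $\rho^2n/(n-1)<\nu^2$. Let
\[
b:=n^2-1,\qquad g(x):=\frac b2x_2^2,\qquad H_\gamma:=\diag(\gamma,\gamma+b).
\]
We shall define a continuously differentiable $q$ and set $f:=q-g$. The minimizer of \eqref{sub} is then $x^k-H_{\gamma_k}^{-1}\nabla q(x^k)$.

\textbf{Step 1: a contracting cycle of two directions.} Put $\bar\gamma_0:=b$, $\bar\gamma_1:=1$ and $M_i:=H_{\bar\gamma_i}$. Thus $M_0=b\diag(1,2)$ and $M_1=\diag(1,n^2)$. Let
\[
u_0:=(1,3),\qquad u_1:=(n,1),\qquad v_0:=\rho u_1,\qquad v_1:=u_0.
\]
Then
\begin{align*}
\langle M_0u_0,u_0\rangle&=19b,&\langle M_0v_0,u_0\rangle&=20b,\\
\langle M_1u_1,u_1\rangle&=2n^2,&\langle M_1v_1,u_1\rangle&=3n^2+n.
\end{align*}
The quadratic forms
\[
Q_i(x):=\frac12\langle M_ix,x\rangle-\frac{\langle M_iv_i,x\rangle^2}{2\langle M_iv_i,u_i\rangle}\qquad(i=0,1)
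\]
therefore satisfy $Q_0(u_0)=-(n^2-1)/2$ and $Q_1(u_1)=-(n^2+n)/2$.

The vectors $u_0$ and $u_1$ are not parallel. So there are semialgebraic $C^2$ functions $\omega_0,\omega_1\colon\R^2\setminus\{0\}\to[0,1]$, constant on rays and with disjoint supports, such that $\omega_i=1$ near $u_i$ and $Q_i<0$ on the support of $\omega_i$. Suitable piecewise polynomial functions of $\langle x,u_i\rangle/\|x\|$ will do. Define $h(0):=0$ and
\[
h(x):=\omega_0(x)Q_0(x)+\omega_1(x)Q_1(x)-\big(1-\omega_0(x)-\omega_1(x)\big)\|x\|^2\qquad(x\ne0).
\]
This function is semialgebraic and positively homogeneous of degree two. Away from the origin it is negative and $C^2$, with bounded Hessian. Hence $\nabla h$ is globally Lipschitz, and $h(x)\le-c\|x\|^2$ for some $c>0$.

The maps $T_\gamma(x):=x-H_\gamma^{-1}\nabla h(x)$ are positively homogeneous of degree one. For $x$ near $u_i$,
\begin{equation}\label{rankone}
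T_{\bar\gamma_i}(x)=\frac{\langle M_iv_i,x\rangle}{\langle M_iv_i,u_i\rangle}\,v_i.
\end{equation}
In particular, $T_{\bar\gamma_i}(u_i)=v_i$. Moreover,
\[
\frac{h(v_0)}{h(u_0)}=\frac{\rho^2n}{n-1}<\lambda_0:=\nu^2,\qquad
\frac{h(v_1)}{h(u_1)}=\frac{n-1}n<\lambda_1:=1.
\]
Choose $r\in(0,1)$ such that, on $B_r(u_i)$, formula \eqref{rankone} holds with a positive factor and $h(T_{\bar\gamma_i}(x))/h(x)<\lambda_i$. Let $C_i:=\{tx\mid t>0,\ x\in B_r(u_i)\}$. By \eqref{rankone}, $T_{\bar\gamma_i}$ maps $B_r(u_i)$ onto a compact subset of the interior of $C_{1-i}$. By continuity in $\gamma$, compactness and homogeneity, there are open intervals $I_i\subset(1/2,2b)$ containing $\bar\gamma_i$ such that
\begin{equation}\label{cones}
T_\gamma(x)\in C_{1-i}\quad\text{and}\quad0<\frac{h(T_\gamma(x))}{h(x)}<\lambda_i\qquad\forall x\in C_i,\ \gamma\in I_i.
\end{equation}

\textbf{Step 2: the objective and the first iteration.} Put $\eta:=\min\{c,\nu^2,c\nu^2/(4b)\}$. Let $z$ be a positive multiple of $u_1$ with $-h(z)<\eta$; then $\|z\|<1$. Take a semialgebraic $C^2$ function $\zeta$ that equals $1$ on $B_1(0)$ and vanishes outside $B_2(0)$, and define
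\[
q(x):=\zeta(x)h(x)+\frac{1-\zeta(x)}2\langle M_0(x-z),x-z\rangle.
\]
Assertion (a) holds, and so does Assumption~\ref{ass}.

Let $3\le\|x^0\|\le4$. Then $q_0\ge\frac b2\|x^0-z\|^2\ge1$. For $\gamma_0=b$, the trial point is $x^1=z$, so
\[
q_1+D_0<q_0,\qquad x^1\in\operatorname{int}C_1,\qquad-h(x^1)<\eta.
\]
These conditions are open and the annulus is compact. After shrinking $I_0$ around $b$, they hold for all such $x^0$ and all $\gamma_0\in I_0$. In particular, the first trial point is accepted.

\textbf{Step 3: all later iterations.} For $k\ge1$, define $\gamma_k:=\gamma_k^0$, $x^{k+1}:=T_{\gamma_k}(x^k)$ and $\varepsilon_k:=-h(x^k)$. By \eqref{cones}, we have $x^k\in C_{k\bmod2}$ and
\[
\eta>\varepsilon_1>\varepsilon_2>\dots>0,\qquad\varepsilon_k\le\nu^{k-2}\eta\le\nu^k.
\]
Since $\|x^k\|^2\le\varepsilon_k/c<1$, we have $q=h$ near $x^k$. Hence $x^{k+1}$ is the first trial point at iteration $k$, and $q_k=-\varepsilon_k$. The same bound shows that $x^k\to0$ R-linearly and that
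\[
D_k\le b\,(\|x^k\|+\|x^{k+1}\|)^2\le\frac{4b}c\,\varepsilon_k\le\nu^k\qquad(k\ge1).
\]
Finally, $\Phi_k\ge\nu^k$ for all $k$. Indeed, $\Phi_0\ge1$, and inductively
\[
\Phi_{k+1}=(1-p_k)\Phi_k-p_k\varepsilon_{k+1}\ge2\nu^{k+1}-\nu^{k+1}.
\]
Thus $q_{k+1}+\delta D_k<\nu^k\le\Phi_k$ for all $k\ge1$, and every first trial point is accepted.
\end{proof}

No tail of these sequences is a max run, whatever $m$ and $\delta$ are. The weights may be arbitrarily close to $1$, so the phenomenon occurs in the range $p_k\ge4/5$ studied in \cite{JW24}. It does not conflict with avoidance theorems such as \cite{Lee}, which assume short steps and a twice continuously differentiable objective.

The example also separates the rate statements for the two rules. At a local maximizer the KL inequality is vacuous, so it holds with exponent $\theta=1$. For the max rule, this exponent leads to finite termination; see \cite{LMS}. Theorem~\ref{thm:climb} shows that the parallel assertion for the average rule, \cite[Theorem~3.9(i)]{JW24}, fails for the iterates as well as for the reference values.

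\section{Conclusion}\label{sec:con}

The bounded runs of the NPG method with max line search form a proper subset of those with average line search. The weight that matches the memory $m$ is given exactly by Theorem~\ref{thm:exact}. It is exponentially small in general, and polynomially small under convexity or a Polyak--{\L}ojasiewicz inequality. Convergence results for bounded sequences therefore pass from the average rule to the max rule. They do not pass back, since only the average rule can climb to a local maximizer through infinitely many steps.

Three points remain open. Our threshold is exact in terms of the constant in \eqref{desc}, and we have not determined the base of the exponential in terms of the two-sided Lipschitz constant. For convex problems, the exponent $2$ is optimal over all parameter values, but it may be smaller for fixed $\delta$ and $L/\gamma_{\min}$. Finally, Theorem~\ref{thm:climb} alternates between two ranges of stepsizes, and we do not know whether a semialgebraic example with a constant stepsize exists.

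\end{document}
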